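# Kernel Bures Flows with Rough Kernels on the Torus Converge Globally: Without Noise up to Dimension Three, with Vanishing Noise in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Bures metrics are used as alignment losses in domain adaptation, where they are minimized by gradient methods. Existing theory explains what a vanishing loss means, but not whether descent makes the loss vanish. We study the Wasserstein gradient flow, in the sense of minimizing movements, of the squared Bures metric between uncentered kernel covariance operators on the $d$-dimensional torus. We assume that the target has a positive $C^2$ density, and that the Fourier coefficients of the kernel are at least $c(1+|\xi|)^{-d-\alpha}$ for some $\alpha<1/2$. For $d\le3$ we prove that the loss decays at a polynomial rate, uniformly over all initial measures. In every dimension, a polynomial rate holds after adding a polynomially vanishing amount of Brownian noise. The noise-free result has no analogue for the maximum mean discrepancy, whose flow can stall for a kernel of the same class. For smoother kernels with polynomial spectral decay, including the Laplacian kernel, we prove global convergence of the proximal scheme at every fixed step size $h\le1$. A class-wise version of the loss gives a convergence guarantee for conditional distribution matching.

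## 1. Introduction

Many domain adaptation methods move the source features until their distribution matches a target. The mismatch is measured by a discrepancy, and the features follow its gradient. The Maximum Mean Discrepancy (MMD) [3, 4] compares mean embeddings in a Reproducing Kernel Hilbert Space (RKHS). The kernel Bures metric [2] compares covariance operators through Gaussian optimal transport. Luo and Ren [1] extended it to conditional covariance operators and trained a matching network on the resulting Conditional Kernel Bures (CKB) loss.

The justification in [1] concerns what happens once the loss is zero. Whether descent reaches that point is a separate question. Transport dynamics can stop at a wrong distribution even when the loss is convex under mixing, because mass cannot cross a barrier of the driving potential. Noise removes such traps, but the general bounds on the escape time are exponential in the inverse noise level [13, 14].

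This paper shows that the operator square root in the Bures metric removes these barriers when the kernel is rough enough. Two effects are responsible. First, the Bures potential is large wherever the current distribution has little mass nearby. Second, the concavity of the square root forces regularity on the density along the flow. Together they prevent the density from pinching off between regions that still need to exchange mass. The contributions are the following.

- For translation-invariant kernels of order $\alpha<1/2$ on the torus and positive $C^2$ targets, we prove a global polynomial rate for the kernel Bures flow. No noise is needed for $d\le3$, and vanishing noise suffices for all $d$. The bounds are uniform in the initial measure and in the time step.
- We construct a kernel of the same class for which the noise-free MMD flow stays at a smooth wrong density forever.
- For kernels of any finite order, we prove that fixed proximal steps converge globally in every dimension and tolerate sampling error. We also apply the main result to class-conditional alignment.

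## 2. Related Work

**Covariance Embeddings.** The kernel Bures metric was studied in [2] and made conditional in [1]. Both works use centered operators. We use uncentered operators, as in [5, 6], which makes the loss convex under mixing. The gradient flow of a regularized relative entropy between such operators was derived in [7]. We know of no earlier global convergence theorem for a kernel Bures flow with a universal kernel.

**Gradient Flows of Discrepancies.** Arbel *et al.* [8] prove convergence of the MMD flow under a condition on the trajectory. The Coulomb kernel is studied in [9, 10]. Chizat *et al.* [10] obtain a global rate for that kernel, which is unbounded for $d\ge2$, and local rates for smoother Sobolev kernels. Rosenzweig *et al.* [11] show that energy kernels admit no universal global rate. For the Sinkhorn divergence, the Gaussian case is treated in [12]. Mean-field Langevin theory [13, 14] covers general smooth convex losses. In that generality its rates are exponentially small in the inverse noise level, and annealing gives a logarithmic decay. The kernels below are bounded and continuous, and the rates are global and polynomial.

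**Tools.** We use the proximal scheme of [15], the minimizing movement framework of [16], and the flow interchange technique of Matthes, McCann and Savaré [17].

## 3. Kernel Bures Flow

We first fix the setting. We then state the global convergence theorem and compare it with the MMD. Finally, we treat finite samples.

### 3.1. Preliminary

**Kernel and Target.** Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Let $k(x-y)$ be a real, continuous, positive definite kernel with $k(0)=1$ and feature map $\phi$. We say that $k$ has *order* $\alpha>0$ if, for some $c_k>0$,
$$\hat k(\xi)\ge c_k(1+|\xi|)^{-d-\alpha}\qquad\text{for all }\xi\in\mathbb Z^d. \tag{1}$$
The periodized Matérn kernel of smoothness $\alpha/2$ has order $\alpha$ at every length scale. In particular, the Laplacian kernel has order $1$. A sum of Gaussian kernels with bandwidths $2^{-j}$ and weights proportional to $2^{-\alpha j}$, $j\ge0$, also has order $\alpha$. Condition (1) is only a lower bound, so mixing an arbitrarily small amount of such a kernel into any other is enough.

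Throughout, the target $Q$ has a strictly positive density $q\in C^2(\mathbb T^d)$.

**Kernel Bures Loss.** Put $\Sigma_P=\int\phi(x)\otimes\phi(x)\,dP(x)$. The loss is the squared Bures metric [19]
$$L(P)=d_{\rm B}^2(\Sigma_P,\Sigma_Q)=2-2F(P),\qquad F(P)=\operatorname{tr}\big(\Sigma_Q^{1/2}\Sigma_P\Sigma_Q^{1/2}\big)^{1/2}.$$
It is weakly continuous and takes values in $[0,2]$.

**Proposition 1.** *For every probability measure $P$, $\mathrm{MMD}_k^2(P,Q)\le4L(P)/\hat k(0)$.*

Under (1), $L(P)\to0$ therefore implies weak convergence to $Q$. We write $W$ for the 2-Wasserstein distance. The entropy is $H(P)=\int p\log p\ge0$ if $P$ has density $p$, and $H(P)=\infty$ otherwise.

### 3.2. Global Convergence

**Definition 1.** Given a noise level $\varepsilon\ge0$, let $E=L+\varepsilon H$, with $E=L$ when $\varepsilon=0$. A *proximal sequence* with step $h$ starts from a probability measure $P_0$ and satisfies
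$$P_n\in\arg\min_P\Big\{E(P)+\frac{W^2(P,P_{n-1})}{2h}\Big\}. \tag{2}$$
A *kernel Bures flow* is a pointwise weak limit of the curves $t\mapsto P_{\lceil t/h\rceil}$ along a sequence $h\to0$.

Minimizers in (2) exist by compactness. Flows exist whenever $E(P_0)<\infty$ [16], which is always the case for $\varepsilon=0$. The entropy term corresponds to Brownian noise with diffusivity $\varepsilon$.

**Theorem 1.** *Let $k$ have order $\alpha<1/2$, and put $\gamma=(1-2\alpha)^2/(10d)$. There is a constant $C=C(d,\alpha,c_k,q)$ such that the following bounds hold for every $P_0$, every $h\in(0,1]$ and every $n\ge1$, with $t=nh$.*

*(a) If $d\le3$ and $\varepsilon=0$, then*
$$L(P_n)\le Ct^{-\gamma}.$$

*(b) If $d$ is arbitrary and $0<\varepsilon\le1$, then*
$$L(P_n)\le C\big(\varepsilon^{-1}t^{-\gamma}+\varepsilon\log(2/\varepsilon)\big).$$

*(c) Let $d$ be arbitrary. Suppose that step $n$ uses $\varepsilon=2^{-j\gamma/2}$ when $2^j<nh\le2^{j+1}$, $j\ge0$, and $\varepsilon=1$ when $nh\le1$. Then*
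$$L(P_n)\le Ct^{-\gamma/2}\log(2+t).$$

*The same bounds hold at every $t>0$ for every limiting flow.*

The source may be an empirical measure or a single point. The target need not be unimodal or close to the source. No property of the trajectory is assumed.

**Remark 1.** The core of the proof is the inequality
$$L(P_n)\le C(1+R_n)J_n^{\gamma}+C\varepsilon .$$
Here $J_n=W^2(P_n,P_{n-1})/h^2$ is the squared speed, whose time average is $O(1/t)$. The quantity $R_n$ measures the irregularity of $P_n$, and its time average is controlled by the entropy.

The next result shows that part (a) depends on the covariance embedding, and is not a consequence of the roughness of the kernel alone.

**Proposition 2.** *For every $d\ge1$ and $\alpha>0$ there are a kernel with $\hat k(\xi)\asymp(1+|\xi|)^{-d-\alpha}$, a smooth positive target $Q$, and a smooth density $P\ne Q$ with the following property. If $E$ in (2) is replaced by $\mathrm{MMD}_k^2(\cdot,Q)$, then for all small $h$ the only proximal sequence starting at $P$ is constant.*

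Take $d\le3$ and $\alpha<1/2$ in this example. By Theorem 1 and Proposition 1, descent on the Bures loss drives the MMD to zero, while descent on the MMD itself never moves.

### 3.3. Fixed Steps and Empirical Estimation

When the step is fixed, the restrictions on the order and the dimension can be dropped.

**Theorem 2.** *Let $k$ have any order $\alpha>0$, let $d\ge1$, $\varepsilon=0$ and $h\in(0,1]$. Suppose that each $P_n$ attains the minimum in (2) up to an additive error $\tau\ge0$. Then, with $C=C(d,\alpha,c_k,q)$,*
$$L(P_n)\le\frac Ch\Big(\frac1n+\tau\Big)^{1/(d+2\alpha+3)}.$$

**Remark 2.** Let $\hat Q$ be uniform on target samples $y_1,\dots,y_m$, and let $P$ be uniform on $x_1,\dots,x_N$. The empirical loss is
$$\hat L(P)=2-\frac{2}{\sqrt{Nm}}\big\|\big(k(x_i-y_j)\big)_{ij}\big\|_*,$$
where $\|\cdot\|_*$ is the nuclear norm. The triangle inequality gives $|\hat L-L|\le2\sqrt2\,d_{\rm B}(\Sigma_Q,\Sigma_{\hat Q})$. Also, $N$-point measures approximate all measures uniformly in $W$. Solving (2) with $\hat L$ over $N$ particles therefore meets the hypothesis of Theorem 2, with $\tau\to0$ as $N\to\infty$ and $\hat Q\to Q$.

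Each step must be solved to near-global optimality. Unlike Theorem 1, this bound degenerates as $h\to0$.

## 4. Conditional Distribution Matching

Consider finitely many classes $y$, with source proportions $\pi_y>0$, source conditionals $P^y$ and target conditionals $Q^y$. The $Q^y$ are held fixed. They may be defined by true labels or by frozen pseudo labels.

The CKB metric of [1] averages the class covariances before comparing them. Exchanging two equally likely classes leaves this average unchanged, so in general a zero of that loss need not align the labels. We therefore compare the classes first and average afterwards:
$$L_{\rm cond}=\sum_y\pi_y\,d_{\rm B}^2(\Sigma_{P^y},\Sigma_{Q^y}).$$
Features move while keeping their labels. Thus the squared distance and the entropy in (2) become the $\pi$-averages of their class-wise versions.

**Corollary 1.** *Let $k$ have order $\alpha<1/2$, and let every $Q^y$ have a positive $C^2$ density. Then the bounds of Theorem 1, under the same conditions on $d$ and $\varepsilon$, hold for each class and hence for $L_{\rm cond}$.*

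Indeed, the minimization splits into one copy of (2) for each class. The target class proportions do not appear, so the guarantee is unaffected by label shift. By Proposition 1, the source and target expectations of any RKHS function then approach each other at a polynomial rate within each class, in cases (a) and (c).

## 5. Conclusion

For kernels of order below $1/2$ on the torus and positive $C^2$ targets, the kernel Bures flow converges from every initialization at a polynomial rate. It needs no noise for $d\le3$ and only vanishing noise in higher dimensions.

We have not optimized the exponent or tracked how the constant depends on $d$. The noise-free flow for $d\ge4$ remains open, as does the continuous-time flow for the Laplacian kernel. A single Gaussian kernel is not covered by either theorem.

---

# Supplementary Material

Positive constants $c,C$ depend only on $d,\alpha,c_k,q$, unless a subscript indicates otherwise.

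## A. Notation and Test Vectors

Let $G_s$ be the heat kernel, that is, the density of $Z_s\sim N(0,2sI)$ modulo $\mathbb Z^d$. For a probability measure $P$, write $p_s=G_s*P$. For $0<s\le1$ and $0<\theta<1$,
$$G_s(0)\ge cs^{-d/2},\qquad G_s(z)\le Cs^{-d/2}e^{-|z|^2/(8s)},\qquad\int G_s^\theta\le C_\theta\, s^{d(1-\theta)/2}. \tag{3}$$

Put $\kappa_x=\sqrt q\,k(\cdot-x)\in L^2(\mathbb T^d)$. For a finite nonnegative measure $\nu$, define
$$A_\nu=\int\kappa_x\otimes\kappa_x\,d\nu(x),\qquad S_\nu=A_\nu^{1/2}.$$
The map $\iota f=\sqrt qf$ from the RKHS to $L^2$ satisfies $\iota^*\iota=\Sigma_Q$ and $\iota\Sigma_\nu\iota^*=A_\nu$. Hence $F(\nu)=\operatorname{tr}S_\nu$. It follows that $F$ is concave and homogeneous of degree $1/2$.

Equivalently, $F(\nu)$ is the nuclear norm of the integral operator with kernel $k$ from $L^2(\nu)$ to $L^2(Q)$. If $\nu=Q|_B$ for a Borel set $B$, restricting the output to $B$ gives a positive operator of trace $Q(B)$. Thus
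$$F(Q|_B)\ge Q(B). \tag{4}$$

**Lemma 1.** *For $0<s\le1$ there are vectors $a_y\in L^2$, $y\in\mathbb T^d$, such that*
$$\langle\kappa_x,a_y\rangle=\sqrt{G_s(x-y)},\qquad\|a_y\|\le Cs^{-(d+\alpha)/2},$$
$$\Big\|\int\chi(y)a_y\,dy\Big\|\le Cs^{-d/4-\alpha/2}\|\chi\|_2\quad\text{for all }\chi\in L^2.$$
*In particular, $\|S_\nu a_y\|^2=(G_s*\nu)(y)$.*

*Proof.* Let $f=\sqrt{G_s}$. For a multi-index $\beta$ we have $\partial^\beta f=f\,\Pi_\beta$, where $\Pi_\beta$ is a linear combination of products of ratios $\partial^{\beta'}G_s/G_s$ of total order $|\beta|$. Each ratio is the conditional expectation, given $Z_s$ modulo $\mathbb Z^d$, of $s^{-|\beta'|/2}$ times a fixed polynomial in $Z_s/\sqrt s$. Jensen's and Hölder's inequalities give $\int G_s\Pi_\beta^4\le C_\beta s^{-2|\beta|}$. By (3),
$$\|\partial^\beta f\|_1\le\Big(\int G_s\Pi_\beta^4\Big)^{1/4}\Big(\int G_s^{1/3}\Big)^{3/4}\le C_\beta\,s^{d/4-|\beta|/2}.$$
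Therefore $|\hat f(\xi)|\le C_js^{d/4}(1+\sqrt s|\xi|)^{-j}$ for every $j$.

Define $u$ by $\hat u=\hat f/\hat k$. By (1),
$$|\hat u(\xi)|\le Cs^{-d/4-\alpha/2}(1+\sqrt s|\xi|)^{-d}.$$
Take $a_y=u(\cdot-y)/\sqrt q$. The identity follows from $k*u=f$, and the two bounds follow from Plancherel's theorem. ∎

## B. The Potential of a Proximal Step

In Sections B–D, $P$ is a minimizer in (2) with previous measure $P'$, and $J=W^2(P,P')/h^2$. If $\varepsilon>0$, then $P$ has finite entropy and a density $p$. If $\varepsilon=0$, terms multiplied by $\varepsilon$ are omitted.

**Lemma 2.** *Let $\alpha>0$ and $\varepsilon\ge0$. There is a Lipschitz function $U$ on $\mathbb T^d$ with the following properties, where $V=U+\varepsilon\log p$.*

*(i) The function $U(x)-|x|^2/(2h)$ is concave on $\mathbb R^d$. If $(x,x')$ lies in the support of an optimal coupling of $P$ and $P'$, then the shortest displacement $x-x'$, divided by $h$, is a supergradient of $U$ at $x$. In particular, $\int|\nabla U|^2dP=J$ when $P$ has a density.*

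*(ii) For each $0<s\le1$, $V\ge cs^{\alpha/2}p_s^{-1/2}$ almost everywhere.*

*(iii) $L(P)\le\int\min(V,2)\,d(Q-P)$.*

*Proof.* By Kantorovich duality, $\frac12W^2(\nu,P')$ is the maximum of $\int\psi\,d\nu+\int\psi^c\,dP'$ over the compact convex set of $\sqrt d$-Lipschitz functions vanishing at $0$. Here $\psi^c$ is the transform for the cost $\frac12\operatorname{dist}^2$. The expression is concave in $\psi$, and $E$ is convex and lower semicontinuous.

The minimax theorem gives a Kantorovich potential $\psi$ for $(P,P')$ such that $P$ minimizes $E(\nu)+h^{-1}\int\psi\,d\nu$. Replacing $\psi$ by $\psi^{cc}\ge\psi$ preserves both properties. Set $U=\psi/h+\text{const}$, with the constant chosen so that $\int V\,dP=F(P)$. Part (i) consists of standard properties of Kantorovich potentials.

*A supergradient inequality.* Consider measures $\nu=aP+\mu$, where $a\ge0$ and $\mu\ge0$ has a bounded density. Put $\nu_t=(1-t)P+t\nu$.

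First let $\nu$ have mass one. Compare $P$ with $\nu_t$, use the concavity of $F$, divide by $t$ and let $t\downarrow0$. The difference quotients of $p\log p$ converge monotonically. We obtain $2F(\nu)-2F(P)\le\int V\,d(\nu-P)$, that is,
$$2F(\nu)\le F(P)+\int V\,d\nu. \tag{5}$$
When $\varepsilon>0$, the choice $\nu=dx$ also shows that $\log p\in L^1$.

Now let $\nu$ have any mass, and let $m_t$ be the mass of $\nu_t$. Applying (5) to $\nu_t/m_t$ gives
$$2F(\nu_t)\le F(P)+\int V\,d\nu_t+(\sqrt{m_t}-1)\Big(F(P)-m_t^{-1/2}\int V\,d\nu_t\Big).$$
The last term is $O(t^2)$. Concavity of $F$ then yields (5) for this $\nu$ as well.

*Proof of (ii).* Let $\nu=P+t\mu$ and $X=S_\nu-S_P$. Then $X\ge0$ by operator monotonicity of the square root, and $A_\nu-A_P=S_\nu X+XS_\nu-X^2$. For $\eta>0$, this identity and (5) give
$$t\int\langle\kappa_y,(S_\nu+\eta)^{-1}\kappa_y\rangle\,d\mu(y)\le2\operatorname{tr}X\le t\int V\,d\mu .$$
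By the Cauchy–Schwarz inequality,
$$\langle\kappa_y,(S_\nu+\eta)^{-1}\kappa_y\rangle\ge\frac{\langle\kappa_y,a_y\rangle^2}{\|a_y\|\,\|S_\nu a_y\|+\eta\|a_y\|^2}.$$
Divide the first inequality by $t$ and let $\eta,t\downarrow0$. Since $\mu$ is arbitrary,
$$V(y)\ge\frac{G_s(0)}{\|a_y\|\sqrt{p_s(y)}}\quad\text{for almost every }y.$$
Lemma 1 and (3) give (ii).

*Proof of (iii).* Apply (4) and (5) with $B=\{V<2\}$. This gives $2Q(B)\le F(P)+\int_BV\,dQ$, so $\int\min(V,2)\,dQ\ge2-F(P)$. Subtracting $\int\min(V,2)\,dP\le F(P)$ proves (iii). ∎

## C. Regularity from Concavity

Let $T_zP$ be the translate of $P$ by $z$. Define
$$\Gamma_r=F(G_r*P)-\mathbb E\,F(T_{Z_r}P)\ge0,\qquad D(P)=2\liminf_{r\downarrow0}\frac{\Gamma_r}{r}.$$
Let $I(P)=4\sup_{s>0}\int|\nabla\sqrt{p_s}|^2$ be the Fisher information. The integral is nonincreasing in $s$, so the supremum is its limit as $s\downarrow0$.

**Lemma 3.** *For $0<\theta<1$, $0<s\le1$ and $M>0$,*
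$$\int_{\{p_s<M\}}|\nabla\sqrt{p_s}|^2\le C_\theta\,D(P)\,s^{-\alpha/2-d\theta/4}M^{(1-\theta)/2}.$$

*Proof.* Fix a compact set $B\subset\{p_s<M\}$, and take $r$ so small that $p_{s+r}<M$ on $B$. Write $S_z=S_{T_zP}$, $\bar S=S_{G_r*P}$ and $Z=Z_r$. Then $\mathbb ES_Z^2=\bar S^2$, and operator concavity gives $\mathbb ES_Z\le\bar S$. Expanding the square, for $\eta>0$,
$$\mathbb E\big\|(S_Z-\bar S)(\bar S+\eta)^{-1/2}\big\|_{\rm HS}^2=2\operatorname{tr}\big[(\bar S+\eta)^{-1}\bar S\,(\bar S-\mathbb ES_Z)\big]\le2\Gamma_r. \tag{6}$$

Define $\Omega:L^2(B)\to L^2$ by $\Omega\chi=\int_B\chi(y)a_y\,dy$. Split $\sqrt{G_s}=G_s^{\theta/2}G_s^{(1-\theta)/2}$. The Cauchy–Schwarz and Jensen inequalities give
$$\|\bar S\Omega\chi\|^2=\int(\sqrt{G_s}*\chi)^2\,p_r\le\Big(\int G_s^\theta\Big)\int_B\chi^2\,p_{s+r}^{1-\theta}\le C_\theta\,s^{d(1-\theta)/2}M^{1-\theta}\|\chi\|_2^2.$$
Together with Lemma 1, this shows that
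$$\|\bar S^{1/2}\Omega\|^2\le\|\Omega\|\,\|\bar S\Omega\|\le K:=C_\theta\,s^{-\alpha/2-d\theta/4}M^{(1-\theta)/2}.$$

Lemma 1 also gives $\|S_za_y\|^2=p_s(y-z)$ and $\|\bar Sa_y\|^2=p_{s+r}(y)$. By the reverse triangle inequality and (6),
$$\mathbb E\int_B\Big(\sqrt{p_s(y-Z)}-\sqrt{p_{s+r}(y)}\Big)^2dy\le\mathbb E\|(S_Z-\bar S)\Omega\|_{\rm HS}^2\le2\Gamma_r\big(K+\eta\|\Omega\|^2\big).$$
Let $\eta\downarrow0$. Since $p_s$ is smooth and positive, the left side equals $2r\int_B|\nabla\sqrt{p_s}|^2+o(r)$. Divide by $r$, take the lower limit, and exhaust $\{p_s<M\}$ by compact sets. ∎

**Lemma 4.** *There is a constant $C_0\ge1$ such that*
$$D(P)+\varepsilon I(P)\le C_0+\frac1h\min\{d,\;H(P')-H(P)\}.$$
*The second entry of the minimum is used only when both entropies are finite.*

*Proof.* Let $m_z$ be multiplication by $\sqrt{q(\cdot+z)/q}$. The operator $A_{T_zP}$ is unitarily equivalent to $m_zA_Pm_z$. Hence
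$$F(T_zP)=\|m_zS_P\|_*\ge\operatorname{tr}(m_zS_P).$$
Since $\sqrt q$ is positive and $C^2$, we have $\mathbb E\,m_{Z_r}\ge1-Cr$. It follows that $F(G_r*P)-F(P)\ge\Gamma_r-Cr$.

Using $G_r*P$ as a competitor in (2) gives
$$2\Gamma_r-2Cr+\varepsilon\big(H(P)-H(G_r*P)\big)\le\frac{W^2(G_r*P,P')-W^2(P,P')}{2h}.$$
Adding independent noise to an optimal coupling shows that the numerator on the right is at most $2dr$. It is also at most $2r\,(H(P')-H(G_r*P))$, which is the evolution variational inequality for the heat flow on the flat torus [18].

Finally, $H(P)-H(G_r*P)=4\int_0^r\!\int|\nabla\sqrt{p_s}|^2\,ds$. Divide by $r$ and let $r\downarrow0$. ∎

## D. The Gradient Inequality

Assume now that $\alpha<1/2$, and put
$$\delta=\tfrac12-\alpha,\qquad\varrho=1+\frac{\delta}{2d}.$$
In case (a) of Theorem 1 let $R=D(P)$, and in case (b) let $R=I(P)$. By Lemma 4, $R$ is finite.

**Lemma 5.** *The measure $P$ has a density $p$, and $e^{(\varrho-1)H(P)}\le\int p^\varrho\le C(1+R)$.*

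*Proof.* For $s\le1$ we have $p_s<Cs^{-d/2}$. Hence
$$-\frac d{ds}\int p_s^\varrho=4\varrho(\varrho-1)\int p_s^{\varrho-1}|\nabla\sqrt{p_s}|^2\le Cs^{-\delta/4}\int|\nabla\sqrt{p_s}|^2.$$
In case (b) the last integral is at most $R$. In case (a), Lemma 3 with $M=Cs^{-d/2}$ and $\theta=1/2$ bounds it by $CRs^{-\alpha/2-d/4}$. For $d\le3$,
$$\frac\delta4+\frac\alpha2+\frac d4\le1-\frac\delta4 .$$
In both cases the derivative is therefore integrable on $(0,1)$, and $\sup_{s\le1}\int p_s^\varrho\le C(1+R)$. Let $s\downarrow0$. The entropy bound is Jensen's inequality. ∎

This is the only step where $d\le3$ is essential. The next lemma transfers a lower bound from the smoothed density to the density itself, along most lines. It is where $\alpha<1/2$ is essential.

**Lemma 6.** *Fix $c_1\in(0,1]$. Let $0<s\le1$ and $M=c_1s^\alpha$. In each coordinate direction, all lines outside a set of measure $C_{c_1}Rs^{\delta/2}$ have the following property: at almost every point of the line, $p_s\ge M$ implies $p\ge M/6$.*

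*Proof.* For $0<u\le s$ we have
$$\frac1M\int_{\{p_u<M\}}|\nabla\sqrt{p_u}|^2\le\Lambda u^{-b},$$
with the following parameters. In case (b), take $\Lambda=R/M$ and $b=0$. In case (a), apply Lemma 3 with $\theta=\delta/2$, and take $\Lambda=CRM^{-(1+\theta)/2}$ and $b=\alpha/2+d\theta/4$. In both cases
$$b<\tfrac14,\qquad\Lambda s^{1/2-b}\le C_{c_1}Rs^{\delta/2}. \tag{7}$$
Indeed, the exponent of $s$ is $\delta$ in case (b), and $\delta-\theta(d/4+\alpha/2)\ge\delta/2$ in case (a).

Let $\Theta(t)=1-(1-t)_+^3$ and $w_u=\Theta(p_u/M)\in[0,1]$. Then
$$\partial_uw_u=\Delta w_u+\sigma_u,\qquad\sigma_u=-\Theta''(p_u/M)\,|\nabla p_u|^2/M^2\ge0.$$
Both $\sigma_u$ and $|\nabla w_u|^2$ are at most $36M^{-1}|\nabla\sqrt{p_u}|^2\,\mathbf 1_{\{p_u<M\}}$. Their integrals are therefore at most $C\Lambda u^{-b}$.

For $u\le s/2$, write
$$e_u:=w_{2u}-w_u=(w_{2u}-G_u*w_u)+(G_u*w_u-w_u).$$
By Duhamel's formula, the first bracket takes values in $[0,1]$ and has integral at most $C\Lambda u^{1-b}$. The second has squared $L^2$ norm at most $u\|\nabla w_u\|_2^2$. Thus
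$$\|e_u\|_2^2\le C\Lambda u^{1-b},\qquad\|\nabla e_u\|_2^2\le C\Lambda u^{-b}.$$

On a circle, $\sup e^2\le\int e^2+2\int|ee'|$. Integrating over the lines in direction $i$ gives
$$\int\sup_{x_i}e_u^2\,dx_{-i}\le C\Lambda u^{1/2-b}.$$
Sum the square roots over $u=s/2,s/4,\dots$, and use that $w_u\to\Theta(p/M)$ almost everywhere. By (7),
$$\int\operatorname*{ess\,sup}_{x_i}\big|w_s-\Theta(p/M)\big|^2\,dx_{-i}\le C_{c_1}Rs^{\delta/2}.$$

By Markov's inequality, $|w_s-\Theta(p/M)|\le1/2$ almost everywhere on all lines outside a set of the stated measure. On such a line, $p_s\ge M$ gives $w_s=1$. Then $1/2\le\Theta(p/M)\le3p/M$. ∎

**Lemma 7.** *In cases (a) and (b), $L(P)\le C(1+R)J^\gamma+C\varepsilon$.*

*Proof.* Since $L\le2$, we may assume $J\le1$. Let $g=\min(\max(U,0),2)$. By Lemma 2(ii), $V\ge0$ almost everywhere, so
$$g-\varepsilon(\log p)_-\le\min(V,2)\le g+\varepsilon(\log p)_+.$$
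We have $\int(\log p)_+\,dQ\le\|q\|_\infty$ and $\int(\log p)_-\,dP\le1$. Lemma 2(iii) gives
$$L(P)\le\int g\,d(Q-P)+C\varepsilon. \tag{8}$$

Fix $s\in(0,1]$. At almost every point with $\nabla g\ne0$ we have $U<2$. At such a point either $p\ge1$ or $V<2$. In the second case Lemma 2(ii) gives $p_s\ge M:=c_1s^\alpha$, for a constant $c_1\le1$.

On the nonexceptional lines of Lemma 6 it follows that $|\partial_ig|^2\le6M^{-1}|\partial_iU|^2p$ almost everywhere. On the exceptional lines, the variance of $g$ is at most $1$. The Efron–Stein inequality, the Poincaré inequality on the circle and Lemma 2(i) give
$$\int(g-\bar g)^2\le C\big(Js^{-\alpha}+Rs^{\delta/2}\big),\qquad\bar g=\int g.$$
Take $s=J^2$, or let $s\downarrow0$ if $J=0$. The variance is then at most $C(1+R)J^\delta$.

Let $\varrho'\ge2$ be the exponent conjugate to $\varrho$. Since $|g-\bar g|\le2$, Hölder's inequality and Lemma 5 give
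$$\int g\,d(Q-P)\le\|g-\bar g\|_{\varrho'}\|q-p\|_\varrho\le C(1+R)J^{\delta/\varrho'}.$$
Finally, $\delta/\varrho'=\delta^2/(2d+\delta)\ge\gamma$. Insert this in (8). ∎

## E. Proof of Theorem 1

Put $\lambda=1$ in case (a) and $\lambda=\varepsilon$ in case (b), and let $\ell=\log(2/\lambda)$. Write $R_n,H_n,J_n$ for the quantities at step $n$. By Lemma 5, $H_n<\infty$ for $n\ge1$. By Lemma 4, $\lambda R_n\le C_0+d/h$ for $n\ge1$. For $n\ge2$, Lemma 4 and (2) give
$$\lambda R_n\le C_0+\frac{H_{n-1}-H_n}{h},\qquad E(P_n)+\frac h2J_n\le E(P_{n-1}). \tag{9}$$

*Initial regularization.* Suppose that $\lambda R_n>2C_0$ for $1\le n\le N$. Set $x_n=(\varrho-1)H_n-\log(1/\lambda)$. Lemma 5 gives $e^{x_n}\le C\lambda R_n$. Therefore
$$-\ell\le x_n\le\log(C/h),\qquad x_{n-1}-x_n\ge ch(1+e^{x_n})\quad(n\ge2).$$
An interval $[i,i+1)$ contains at most $1+1/(ch(1+e^i))$ of these terms. Summing over the integers $i$ that can occur gives $Nh\le C\ell$.

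Hence there is an index $n_0\ge1$ with $n_0h\le C\ell$ and $\lambda R_{n_0}\le2C_0$. By Lemma 5, $H_{n_0}\le C\ell$, and so $E(P_{n_0})\le C$.

*Choice of a good step.* Let $t=nh\ge C_1\ell$, where $C_1$ is large enough that $n_0\le n/2$. Sum (9) over $n_0<j\le n$. The average of $\lambda R_j$ is at most $C$, and the average of $J_j$ is at most $C/t$. By Markov's inequality, a single index $j$ in this range satisfies both $R_j\le C/\lambda$ and $J_j\le C/t$. Lemmas 5 and 7 give
$$L(P_n)\le E(P_n)\le E(P_j)\le C\big(\lambda^{-1}t^{-\gamma}+\varepsilon\ell\big). \tag{10}$$
If $t<C_1\ell$, then $\lambda^{-1}t^{-\gamma}\ge c$, and the bound on $L(P_n)$ follows from $L\le2$. This proves (a) and (b).

*Vanishing noise.* Bound (10) is uniform in the initial measure, so it applies separately to each stage in (c). Stage $j$ lasts at least $2^j-1$ units of time. For large $j$ it therefore ends with $E\le Cj2^{-j\gamma/2}$. The energy does not increase during a proximal step. Since $H\ge0$, it does not increase when $\varepsilon$ is lowered either. This proves (c) for large $t$, and $L\le2$ covers the remaining times.

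The bounds pass to limiting flows because $L$ is weakly continuous. ∎

## F. Proof of Theorem 2

First consider an exact step from $P'$ to $P$, with $\varepsilon=0$ and $L(P)>0$. Here $V=U$ is continuous, so Lemma 2(ii) holds everywhere.

Let $V(y)\le2$ and $0<\rho\le1/4$. Lemma 2(ii) and (3) give
$$cs^{\alpha+d/2}\le P(B(y,\rho))+e^{-\rho^2/(8s)}.$$
Choose $s=c'\rho^{2+1/(\alpha+d/2)}$ with $c'$ small. The exponential term is absorbed, and
$$P(B(y,\rho))\ge c\rho^{d+2\alpha+1}. \tag{11}$$

By Lemma 2(iii), the oscillation of $\min(V,2)$ is at least $L(P)$. Hence there is a differentiability point $x$ with $V(x)<2$ and $|\nabla V(x)|\ge v:=L(P)/\sqrt d$. Put
$$\rho=\frac{hv}{16},\qquad y_0=x-2\rho\,\frac{\nabla V(x)}{|\nabla V(x)|}.$$
Semiconcavity gives $V(y_0)\le V(x)-2v\rho+2\rho^2/h<2$. If $y\in B(y_0,\rho)$ and $\zeta$ is a supergradient of $V$ at $y$, then
$$\langle\zeta,x-y\rangle\ge\langle\nabla V(x),x-y\rangle-\frac{|x-y|^2}{h}\ge v\rho-\frac{9\rho^2}{h}=\frac{7v\rho}{16}.$$
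Since $|x-y|\le3\rho$, it follows that $|\zeta|\ge v/7$. Lemma 2(i) and (11) give $J\ge cv^2\rho^{d+2\alpha+1}$. With $b=d+2\alpha+3$, we obtain
$$L(P')-L(P)\ge hJ/2\ge c\,(hL(P))^b.$$
Distinguishing the cases $L(P)\ge L(P')/2$ and $L(P)<L(P')/2$, we conclude that every exact step satisfies
$$L(P')-L(P)\ge c\,(hL(P'))^b.$$

Now let $P$ be an exact step of size $h/2$ from $P_{n-1}$. It satisfies $W^2(P,P_{n-1})/h\le L(P_{n-1})-L(P)$. Using it as a competitor for the inexact step of size $h$ gives
$$L(P_n)\le L(P_{n-1})-c\,(hL(P_{n-1}))^b+\tau .$$

Fix $n$, and define $L_*$ by $c(hL_*)^b=\tau+4/n$. While the loss exceeds $L_*$, it drops by at least $4/n$ per step. It therefore reaches $[0,L_*]$ within $n$ steps, and afterwards it stays at most $L_*+\tau$. This proves the theorem for $\tau\le1$. The case $\tau>1$ is trivial. ∎

## G. Proofs of the Propositions

**Proof of Proposition 1.** The Bures metric is the infimum of $\|X-Y\|_{\rm HS}$ over factorizations $\Sigma_P=XX^*$ and $\Sigma_Q=YY^*$. Both factors have operator norm at most one, so $\|\Sigma_P-\Sigma_Q\|_{\rm HS}^2\le4L(P)$. The left side is the squared MMD for the kernel $k^2$. The Fourier coefficients of $k^2$ satisfy $(\hat k*\hat k)(\xi)\ge\hat k(0)\hat k(\xi)$, which gives the claim. ∎

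**Proof of Proposition 2.** Take a smooth even probability density $p$ that vanishes near $0$. Let $b$ be a narrow smooth even bump at $0$, and put $v=(b*b)\,G_1$. Then $v$ vanishes near $\operatorname{supp}p$, and $\hat v=\hat b^2*\hat G_1$ is strictly positive.

Define $q_0$ by $\hat q_0(\xi)=(1+u|\xi|^2)^{-d-2}$. It is a mixture of heat kernels, and hence a positive continuous density. Since $\hat p$ decays rapidly and $\hat p(\xi)<1$ for $\xi\ne0$, a small $u>0$ ensures $\hat q_0(\xi)>\hat p(\xi)$ for all $\xi\ne0$. Set
$$\hat k(\xi)=\begin{cases}\hat v(\xi)/\big(\hat q_0(\xi)-\hat p(\xi)\big),&0<|\xi|\le N,\\[2pt](1+|\xi|)^{-d-\alpha},&\text{otherwise.}\end{cases}$$

Define $q$ by $\hat q(0)=1$ and $\hat q=\hat p+\hat v/\hat k$ elsewhere. This function is smooth, differs from $p$, and converges uniformly to $q_0$ as $N\to\infty$. Fix $N$ so large that $q>0$. Rescale $k$ and $v$ by a common factor so that $k(0)=1$.

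By construction, $k*(Q-P)=v-\hat v(0)$. Also $v\le C'\operatorname{dist}(\cdot,\operatorname{supp}p)^2$ for some constant $C'$. For every probability measure $\nu$, it follows that
$$\mathrm{MMD}_k^2(\nu,Q)\ge\mathrm{MMD}_k^2(P,Q)-2\int v\,d\nu\ge\mathrm{MMD}_k^2(P,Q)-2C'\,W^2(\nu,P).$$
Thus $P$ is the unique proximal minimizer whenever $h<1/(4C')$. ∎
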